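# Certified Smoothness, Optimal Bandwidth and Adaptive Confidence Bands for Self-Decomposable Densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the smoothness of a univariate density, defined through integrability of its characteristic function, from an i.i.d. sample. We show that it cannot be consistently estimated when the characteristic function is only assumed to be monotone. For self-decomposable densities (Lévy's class L) we construct a strongly consistent estimator of smoothness that is also a lower confidence bound. We then construct a density estimator and a confidence band whose coverage holds over all of L at every sample size, with no regularity constant supplied by the user. Given any self-decomposable density of positive, possibly infinite, smoothness, consider the members of L whose characteristic functions it dominates, subject to a normalization of scale. We determine the minimax sup-norm rate on each such class, and show that the same estimator and band attain all these rates. On self-decomposable Hölder balls of any order β > 0, similarly normalized, the rate is $n^{-\beta/(2\beta+1)}$, with no logarithmic factor. The results concern rates; constants are not optimized.

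**Keywords:** flat-top kernel; smoothness estimation; adaptive confidence band; self-decomposable distribution; minimax rate

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on $\mathbb R$ with characteristic function $\phi$. The kernel estimator with bandwidth $1/T$ is

$$\hat f_T(x)=\frac1n\sum_{i=1}^nK_T(x-X_i),\qquad K_T(x)=TK(Tx). \tag{1}$$

For a flat-top kernel, its bias is controlled by $\int_T^\infty|\phi|$; see [1,2]. The relevant degree of smoothness is therefore

$$r=r(f)=\sup\Big\{p\in\mathbb R:\int_1^\infty s^p|\phi(s)|\,ds<\infty\Big\}. \tag{2}$$

Politis, Tarassenko and Vasiliev [3] proposed to estimate $r$ at low frequencies and to use the result to choose the bandwidth. They paid particular attention to densities for which $|\phi|$ has monotone tails. Their estimator of $r$ is consistent when its frequency windows satisfy a condition that involves the unknown $f$. This leaves a basic question: under what qualitative assumption do the data reveal the smoothness, the optimal bandwidth and the accuracy of the estimate?

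In general there are strong obstacles. Data can give evidence of roughness but not of smoothness [4]. Confidence intervals with uniform coverage cannot adapt to Hölder smoothness [5]. Adaptive estimation at a point costs a logarithmic factor [6,7], and estimation in the sup-norm costs such a factor even when the smoothness is known [8].

Two approaches to adaptive confidence bands are well developed. The first assumes self-similarity [9–12] or a related tail condition [13]. Armstrong [14] showed that the self-similarity constant must be specified in advance, and that no band adapts to it. The second assumes monotonicity, unimodality or convexity [15–17]. It needs no constants, but its range of adaptation in the Hölder scale is limited by the order of the constraint.

We show that a classical qualitative assumption avoids both limitations. A random variable $X$ is *self-decomposable* if, for every $c\in(0,1)$, it has the law of $cX+Y_c$ with $Y_c$ independent of $X$. These laws form Lévy's class L. They are the limits of normalized partial sums of independent, asymptotically negligible variables. The class is infinite-dimensional and closed under convolution. It contains the normal, Laplace, gamma, stable, Student, logistic, Gumbel, lognormal and Pareto laws [18,19]. The assumption is a real restriction: every nondegenerate member is unimodal and has unbounded support.

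The analytic smoothness of these laws is well understood [18,20]. Their Lévy measures have been estimated in [21,22]. In particular, Trabs [22] estimates the parameter $r+1$ from option prices, assuming a smooth Lévy density. Those papers do not treat confidence bands for $f$ or its minimax sup-norm rate.

Our results rest on two properties of class L. First, $-\ln|\phi(s)|$ is convex in $\ln s$ up to a bounded dilation of $s$. Decay observed at low frequencies must therefore continue at all higher ones. Second, the bias at a small bandwidth is concentrated near the point where the bias at a larger bandwidth is greatest. Following that point across bandwidths removes the usual logarithm when $r$ is finite.

Section 2 states the first property. Section 3 gives the second, together with the minimax lower bound. Section 4 shows that $r$ can be estimated on class L, but not on slightly larger classes. Section 5 contains the main result, Theorem 4. Proofs are in Section 6 and conclusions in Section 7.

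## 2. Problem Set-Up and Basic Properties

Let $\mathcal L$ be the set of densities of nondegenerate self-decomposable laws; every such law has a density [18, Theorem 27.13]. A law is self-decomposable if and only if

$$\phi(s)=\exp\int_0^1\eta(st)\frac{dt}t,\qquad \eta(s)=i\gamma_0s-as^2+\int\big(e^{isy}-1-isy\mathbf 1_{|y|\le1}\big)\nu(dy), \tag{3}$$

where $\gamma_0\in\mathbb R$, $a\ge0$, and $\nu$ is a measure on $\mathbb R\setminus\{0\}$ with $\int\ln(1+y^2)\nu(dy)<\infty$; see [23] and [18, Theorem 17.5]. Self-decomposability is preserved by convolution and by weak limits.

For $s>0$, put $\psi(s)=-\ln|\phi(s)|$ and

$$\Psi(s)=as^2+\frac12\int\ln(1+s^2y^2)\,\nu(dy),\qquad \Lambda(s)=s\Psi'(s)=2as^2+\int\frac{s^2y^2}{1+s^2y^2}\,\nu(dy).$$

The function $\Lambda$ is nondecreasing, and $\Lambda(ts)\le t^2\Lambda(s)$ for $t\ge1$. It measures the exponent of decay of $|\phi|$ near frequency $s$. Define the increasing classes

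$$\mathcal L_B=\{f\in\mathcal L:\Lambda(16B)\ge1+1/B\},\qquad B=1,2,\dots$$

**Lemma 1.** *Let $f\in\mathcal L$.*

*1°. The function $\psi$ is nondecreasing. For $0<t\le s$ and an absolute constant $c_0\in(0,1)$,*

$$\Psi(s/16)\le\psi(s)\le\Psi(16s), \tag{4}$$

$$\Lambda(t)\ln\frac{s}{256t}\le\psi(s)-\psi(t)\le\Lambda(16s)\ln\frac{256s}{t}, \tag{5}$$

$$|\phi(s)|\le e^{-c_0\Lambda(s)}|\phi(s/2)|. \tag{6}$$

*2°. We have $r+1=\Lambda(\infty)=\lim_{s\to\infty}\psi(s)/\ln s$. In particular, $\bigcup_B\mathcal L_B=\{f\in\mathcal L:r>0\}$.*

*3°. If $f\in\mathcal L_B$ and $s\ge t\ge1/2$, then, with $C_B$ depending only on $B$,*

$$|\phi(s)|\le C_B(t/s)^{1+1/B}|\phi(t)|,\qquad \int_t^\infty|\phi|\le C_B\,t|\phi(t)|. \tag{7}$$

Part 2° is essentially known [20]. When $r>0$ we take the continuous version of $f$.

**Remark 1.** If $0<r<\infty$, then (5) shows that the integral in (2) diverges at $p=r$. Thus $f$ belongs to the monotone class $\mathcal F_{r,m}$ introduced in [3].

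Fix an even $C^\infty$ function $\kappa$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Let $K$ be its inverse Fourier transform. Write $f_T=K_T*f$ and $b_T=f-f_T$. The symbol $\|\cdot\|$ denotes the sup-norm on $\mathbb R$. Note that

$$K_T*K_{2T}=K_T,\qquad \|b_T\|\le\int_T^\infty|\phi|.$$

Positive constants $c,C$ may change from line to line, and may always depend on $K$.

## 3. The Optimal Bandwidth and the Optimal Rate

The next lemma describes the size and the location of the bias.

**Lemma 2.** *1°. There are constants $c>0$ and $Q\ge1$ such that, for every bounded $f\in\mathcal L$ and every $T>0$,*

$$\|b_T\|^2\ge cT^2|\phi(T/2)|\,|\phi(QT)|\ge cT^2|\phi(QT)|^2. \tag{8}$$

*2°. For every $B$ there is $\rho=\rho(B)\ge4$ with the following property. If $f\in\mathcal L_B$, $T\ge1$ and $|b_T(\xi)|\ge\|b_T\|/2$, then*

$$|b_U(x)|\le\frac{\|b_T\|}{16\,(1+T|x-\xi|)}\qquad\text{for all }U\ge\rho T,\ x\in\mathbb R. \tag{9}$$

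Without its spatial factor, (9) is a sup-norm analogue of the polished tail condition of [13]. Here it follows from the model, and its constant will be certified by the data.

Fix a reference density $f^*\in\mathcal L$ with $r(f^*)\in(0,\infty]$, and mark its characteristics with a star. For an integer $M\ge1$, let

$$\mathcal L(f^*,M)=\big\{f\in\mathcal L:\ |\phi|\le M|\phi^*|,\ \ |\phi(1/M)|\ge1/M\big\}.$$

The first condition says that $f$ is at least as smooth as $f^*$. The second normalizes the scale, so that $f$ is not arbitrarily spread out. For large $M$ the class contains $f^*$.

Define $t_n$ as the unique solution of

$$\int_{t_n}^\infty|\phi^*(s)|\,ds=\sqrt{t_n/n}.$$

The bandwidth $1/t_n$ balances the bias bound against the stochastic error, as in [3, Section 3]. Put

$$\Lambda_n=\Lambda^*(t_n),\qquad L_n=\min\{\Lambda_n,\ln t_n\},\qquad w_n=\sqrt{\frac{t_nL_n}{n}}. \tag{10}$$

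We have $t_n\to\infty$, and $L_n\ge1$ for large $n$. By (7), $t_n/n$ is bounded by a constant times a negative power of $t_n$, so $w_n\to0$. From (6) and (7) we also get

$$t_n|\phi^*(t_n/2)|\ge c\,e^{c_0\Lambda_n}\sqrt{t_n/n}. \tag{11}$$

**Theorem 1.** *Let $f^*\in\mathcal L$ and $r(f^*)>0$. There are $M_0$, $n_0$ and $c>0$ such that, for $M\ge M_0$, $n\ge n_0$ and every estimator $\tilde f$,*

$$\sup_{f\in\mathcal L(f^*,M)}P_f\big(\|\tilde f-f\|\ge cw_n\big)\ge\frac12 .$$

*If $r(f^*)<\infty$, then also $\sup_{f\in\mathcal L(f^*,M)}E_f(\tilde f(x)-f(x))^2\ge cw_n^2$ at each fixed $x$.*

The first bound applies to the midpoint of any band with coverage $1-\alpha$ on this class. For some $f$ in the class, the maximal half-width of that band is thus at least $cw_n$ with probability at least $1/2-\alpha$.

**Example 1.** If $r(f^*)<\infty$, then $L_n$ is bounded and $w_n\asymp\sqrt{t_n/n}$. For $|\phi^*(s)|\asymp s^{-r-1}$, the setting of [3, Example 2], this gives $w_n\asymp n^{-r/(2r+1)}$.

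**Example 2.** If $f^*$ is stable of index $p\in(0,2]$, then $w_n^2\asymp n^{-1}(\ln n)^{1/p}\ln\ln n$. The same iterated logarithm occurs for unrestricted supersmooth classes [24]. Intermediate factors occur too. If $a=0$ and $\nu$ is carried by $(0,1)$, with $\nu((y,1))=\ln^p(1/y)$ for some $p\in(0,1)$, then $L_n\sim(\ln t_n)^p$.

## 4. Estimation of the Smoothness Parameter

A symmetric infinitely divisible law with Lévy density $p$ is self-decomposable exactly when $xp(x)$ is nonincreasing on $(0,\infty)$ [18, Corollary 15.11]. Weakening this requirement by any power of $x$ makes $r$ impossible to estimate, even when $\phi$ stays monotone.

**Theorem 2.** *Let $\delta>0$ and $0<r_1<r_2<\infty$. Consider the symmetric infinitely divisible densities with $r_1\le r\le r_2$ for which both $\phi(s)$ and $x^{1-\delta}p(x)$ are nonincreasing on $(0,\infty)$. No sequence of estimators converges in probability to $r(f)$ for all these densities.*

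Consequently, no single choice of the frequency windows in [3] works throughout the monotone classes of that paper.

On $\mathcal L$ the situation is different. Fix $\alpha\in(0,1)$ and let $\phi_n$ be the empirical characteristic function. Write $\ln_+x=\ln\max(x,1)$ and $\varepsilon_n=2\sqrt{n^{-1}\ln(16n^5/\alpha)}$. For integers $1\le k\le n$, define

$$\ell_n(k)=\max_{1\le m\le n}\frac1{\ln(256mk)}\ln_+\frac{|\phi_n(1/m)|-\varepsilon_n}{|\phi_n(k)|+\varepsilon_n}.$$

Set

$$\hat r_n=\max_{k\le n}\ell_n(k)-1,\qquad \hat B=\min\{B\le n:\ell_n(B)\ge1+1/B\},$$

with $\min\emptyset=\infty$.

**Theorem 3.** *For every $f\in\mathcal L$:*

*1°. $P_f(\hat r_n\le r\text{ for all }n\ge1)\ge1-\alpha$.*

*2°. $\hat r_n\to r$ almost surely, including when $r=\infty$.*

*3°. If $r<\infty$ and $|\phi(s)|=O(s^{-r-1})$, then $\hat r_n-r=O(1/\ln n)$ almost surely.*

**Remark 2.** This one-sided inference runs in the opposite direction to that of [4]. On $\mathcal L$ there is no nontrivial *upper* confidence bound for $r$. Indeed, convolution with a narrow normal density changes $f$ arbitrarily little in $L^1$, keeps it in $\mathcal L$, and makes $r$ infinite.

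## 5. Adaptive Estimation of Densities in $\mathcal L$

### 5.1. The Estimator and the Band

If $\hat B=\infty$, set $\hat f=0$ and $\hat w=\infty$. Otherwise run the following procedure with $B=\hat B$. Like Lepskii's method [6], it compares estimators at different bandwidths. Each comparison also chooses the interval on which the next one is made.

Take $\rho=\rho(B)$ from Lemma 2, and let $\tau=\tau(B,\alpha)\ge1$ be the constant fixed in Section 6.6. Put

$$T_j=\rho^j,\qquad \sigma_j=\sqrt{T_j/n},\qquad \hat d_j=\hat f_{T_{j+1}}-\hat f_{T_j},\qquad \omega(v)=\sqrt v+v.$$

Start with $I_0=\mathbb R$ and $\hat A_{-1}=\hat S_{-1}=\hat S_{-2}=\infty$. At stage $j=0,1,\dots$, compute

$$\hat A_j=\max_{I_j}|\hat d_j|,\qquad \hat S_j=\hat A_j/\sigma_j,\qquad u_j=1+\min\{j,\ln\hat S_{j-2}\},\qquad e_j=\tau\,\omega(u_j\sigma_j^2).$$

Stop, and set $J=j$, if

$$\hat A_j\le10e_j,\quad\text{or}\quad \hat A_j>\hat A_{j-1}/2,\quad\text{or}\quad T_{j+1}>n. \tag{12}$$

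Otherwise let $\hat\xi_j$ be the least maximizer of $|\hat d_j|$ on $I_j$, and continue with

$$I_{j+1}=I_j\cap\{x:T_j|x-\hat\xi_j|\le\hat S_j\}.$$

The outputs are

$$\hat f=\hat f_{T_0}+\sum_{j<J}\hat d_j\mathbf 1_{I_j},\qquad \hat w=13\max_{j\le J}e_j,\qquad \hat h=1/T_J .$$

Thus $\hat f(x)$ is the estimator (1) with a bandwidth that depends on $x$, and $\hat h$ is the smallest bandwidth used. The only inputs are the data, the kernel and $\alpha$.

### 5.2. Coverage and Optimality

**Theorem 4.** *1°. For every $f\in\mathcal L$ and every $n\ge1$,*

$$P_f\big(|\hat f(x)-f(x)|\le\hat w\ \text{ for all }x\in\mathbb R\big)\ge1-\alpha .$$

*2°. Let $f^*\in\mathcal L$, $r(f^*)>0$ and $M\ge1$. There are $C$ and $n_0$, depending on $f^*$, $M$ and $\alpha$, such that for all $n\ge n_0$, $f\in\mathcal L(f^*,M)$ and $t\ge1$,*

$$E_f\|\hat f-f\|^2\le Cw_n^2,\qquad P_f(\hat w>Ctw_n)\le e^{-t}+n^{-4}.$$

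*3°. For $f^*$ as in 2° there is $C$ such that $P_{f^*}(C^{-1}\le\hat h\,t_n\le C)\ge1-\alpha$ for all large $n$.*

By Theorems 1 and 4, $w_n$ is the minimax rate on every class $\mathcal L(f^*,M)$ with $M\ge M_0$. One procedure attains all these rates, both in risk and in width.

For $\beta>0$, define the normalized Hölder–Zygmund ball

$$\mathcal H(\beta,M)=\{f\in\mathcal L:\ M^{-1}\le\|f\|\le M,\ \ \|b_T\|\le MT^{-\beta}\text{ for }T\ge1\}.$$

The last condition holds on any ordinary Hölder ball of order $\beta$, for suitable $M$.

**Corollary 1.** *For every $\beta>0$ and $M\ge1$, the bounds of Theorem 4, part 2°, hold uniformly on $\mathcal H(\beta,M)$ with $w_n=n^{-\beta/(2\beta+1)}$. For large $M$ this rate is minimax, both in the sup-norm and at a single point.*

## 6. Technical Proofs

### 6.1. Proof of Lemma 1

By (3),

$$\psi(s)=\frac{as^2}2+\int H(s|y|)\,\nu(dy),\qquad H(z)=\int_0^z\frac{1-\cos t}{t}\,dt .$$

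Hence $\psi$ is nondecreasing. For $z\le1$ we have $z^2/5\le H(z)\le z^2/4$. For $z\ge1$, the bound $|\int_1^zt^{-1}\cos t\,dt|\le2$ gives

$$\max\{1/5,\ \ln z-2\}\le H(z)\le\ln z+9/4 .$$

Let $G(z)=\frac12\ln(1+z^2)$. Then $G(16z)\ge z^2/4$ for $z\le1$, and $G(16z)\ge\ln z+9/4$ for all $z$. Also $G(z/16)\le z^2/512$, which is below $1/5$ for $z\le10$, while $G(z/16)\le\ln z-2$ for $z\ge10$. Thus $G(z/16)\le H(z)\le G(16z)$. Integrating against $\nu$ and adding the Gaussian terms proves (4).

By (4), $\psi(s)-\psi(t)$ lies between $\Psi(s/16)-\Psi(16t)$ and $\Psi(16s)-\Psi(t/16)$. Monotonicity of $\Lambda$ now gives (5); its lower bound is trivial when $s<256t$.

The ratio of $H(z)-H(z/2)$ to $z^2/(1+z^2)$ is continuous and positive. Its limits at $0$ and $\infty$ are $3/16$ and $\ln2$. Its infimum $c_0$ is therefore positive and at most $3/16$, which is the corresponding ratio for the Gaussian terms. This proves (6).

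Since $\Psi(s)/\ln s\to\Lambda(\infty)$, part 2° follows from (4). For part 3°, apply the lower bound in (5) with $32Bt$ in place of $t$ when $s\ge8192Bt$. For smaller $s$, use monotonicity of $|\phi|$. Integration gives the second inequality in (7). ∎

### 6.2. Proof of Lemma 2

Fix $T$ and put $\gamma=\gamma_0+\int y(\mathbf 1_{|y|\le1/T}-\mathbf 1_{|y|\le1})\nu(dy)$. Then

$$\eta(s)-i\gamma s=-as^2+\int\big(e^{isy}-1-isy\mathbf 1_{|y|\le1/T}\big)\nu(dy).$$

For $|s|\ge T$, the integrand has modulus at most $s^2y^2/2$ if $|sy|\le1$, and at most $3|s|/T$ otherwise. Since $\phi'(s)=\phi(s)\eta(s)/s$, we obtain from (6)

$$T\Big|\frac d{ds}\big(e^{-i\gamma s}\phi(s)\big)\Big|\le6\Lambda(|s|)|\phi(s)|\le C|\phi(s/2)|,\qquad |s|\ge T .$$

Related multiplier bounds for infinitely divisible laws appear in [25].

Let $\chi$ be smooth, zero on $[-T,T]$, and such that $|\chi|+T|\chi'|\le C$. One integration by parts shows that the inverse Fourier transform $g$ of $\chi\phi$ satisfies

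$$(1+T|x-\gamma|)\,|g(x)|\le C\int_{\operatorname{supp}\chi}|\phi(s/2)|\,ds, \tag{13}$$

whenever the right side is finite.

Apply this to $d=f_{2T}-f_T$, whose spectrum lies in $T\le|s|\le4T$. We get $T|x-\gamma||d(x)|\le D$, where $D=CT|\phi(T/2)|$. By Plancherel's identity,

$$cT|\phi(4T)|^2\le\int d^2\le\int\min\Big\{\|d\|,\frac D{T|x|}\Big\}^2dx=\frac{4\|d\|D}{T}.$$

Moreover $d=K_{2T}*b_T$, so $\|d\|\le C\|b_T\|$. The upper bound in (5) now gives, for an absolute constant $C_0$,

$$\|b_T\|\ge cT\frac{|\phi(4T)|^2}{|\phi(T/2)|}\ge cT|\phi(T/2)|e^{-C_0\Lambda(T)} .$$

With $Q=256e^{2C_0}$, the lower bound in (5) gives $|\phi(QT)|\le e^{-2C_0\Lambda(T)}|\phi(T/2)|$. This proves (8).

Now let $f\in\mathcal L_B$ and $U\ge T\ge1$, and allow constants to depend on $B$. By (13) and (7),

$$(1+T|x-\gamma|)\,|b_U(x)|\le CU|\phi(U/2)| .$$

Taking $U=T$ and $x=\xi$ gives $1+T|\xi-\gamma|\le CT|\phi(T/2)|/\|b_T\|$. We also have

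$$1+T|x-\xi|\le(1+T|x-\gamma|)(1+T|\xi-\gamma|).$$

For $U\ge2QT$, these inequalities together with (8) and (7) yield

$$(1+T|x-\xi|)\,|b_U(x)|\le C\frac{U|\phi(U/2)|}{T|\phi(QT)|}\|b_T\|\le C(T/U)^{1/B}\|b_T\| .$$

Choose $\rho\ge2Q$ with $C\rho^{-1/B}\le1/16$. ∎

### 6.3. Proof of Theorem 1

We add bumps to a base density, and then restore self-decomposability by one common convolution. Constants may depend on $f^*$, and $n$ is large. Put

$$T=\frac{t_n}{1024},\qquad \theta=\frac1{\ln T},\qquad N=\big\lceil16e^{c_0L_n/4}\big\rceil,\qquad \epsilon=c_1\sqrt{\frac{\ln N}{nT}},$$

where $c_1>0$ will be small. Then $N/T\to0$ and $\epsilon T\asymp c_1w_n$.

*Step 1: the base density.* Let

$$q_0(s)=e^{-\Psi^*(16|s|)},\qquad q(s)=q_0(s)(1+|s|)^{-\theta}.$$

Each function $(1+y^2s^2)^{-c}$ is the characteristic function of a difference of independent gamma variables. By closure under convolution and limits, $q_0$ is self-decomposable. By (4),

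$$|\phi^*(256s)|\le q_0(s)\le|\phi^*(s)|. \tag{14}$$

Since $q_0$ is positive and integrable, its density is continuous and positive at zero. It is therefore bounded away from zero on some interval $[-2\delta,2\delta]$.

The factor $(1+|s|)^{-\theta}$ is the characteristic function of the product of independent Gamma$(\theta)$ and standard Cauchy variables. It has the form (3), with the compound Poisson exponent $\theta((1+|s|)^{-1}-1)$. Restricting the gamma variable to $[1,2]$ shows that its density is at least $c\theta/(1+x^2)$. Its mass on $[-\delta,\delta]$ is at least $c$, because the gamma variable is at most $2$ with probability at least $1/2$.

Hence $q$ is self-decomposable. Its density $g$ is at least $c$ on $[-\delta,\delta]$ and at least $c\theta/(1+x^2)$ everywhere. The points $x_k=k/T$, $1\le k\le N$, lie in $[0,\delta/2]$. It follows that

$$1/g(x)\le C\big(1+T^2(x-x_k)^2\big)\qquad\text{for all }x. \tag{15}$$

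*Step 2: the bumps.* Fix an even, nonnegative, nonzero $C^\infty$ function $\zeta$ supported in $1\le|t|\le2$. Let $W$ be its inverse Fourier transform, and set

$$g_k(x)=g(x)+\epsilon TW(T(x-x_k)).$$

The function $W$ is rapidly decreasing and has integral zero. By (15), $|g_k-g|\le C\epsilon Tg$, so $g_k$ is a density. Its Kullback–Leibler divergence from $g$ satisfies

$$\mathrm{KL}(g_k,g)\le\int\frac{(g_k-g)^2}{g}\le C\epsilon^2T\le\frac{\ln N}{4n} \tag{16}$$

when $c_1$ is small. Its characteristic function is $q(s)(1+v_k(s/T))$, where

$$v_k(t)=\epsilon\,\zeta(t)e^{ikt}/q(Tt).$$

We have $|z^iG^{(i)}(z)|\le Cz^2/(1+z^2)$ for $i=1,2,3$. So the first three derivatives of $\ln q(Tt)$ on $1\le|t|\le2$ are bounded by $C\Lambda_n$. By (14) and (11),

$$q(2T)\ge c|\phi^*(t_n/2)|\ge ce^{c_0\Lambda_n}(nT)^{-1/2}.$$

Since $N\le17e^{c_0\Lambda_n/4}$, we conclude that

$$\|v_k\|_{C^3}\le Cc_1\sqrt{\ln N}\,(N+\Lambda_n)^3e^{-c_0\Lambda_n}\le Cc_1. \tag{17}$$

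*Step 3: restoring self-decomposability.* Let $\eta_k(s)=s\frac d{ds}\ln(1+v_k(s/T))$. For small $c_1$, the function $t\mapsto\eta_k(Tt)$ is Hermitian and supported in $1\le|t|\le2$. By (17), its $C^2$ norm is at most $Cc_1$. Hence $\eta_k$ is the Fourier transform of a real function $p_k$ with integral zero, and for small $c_1$,

$$|p_k(y)|\le\frac{Cc_1T}{1+T^2y^2}\le p_0(y):=\frac T{\pi(1+T^2y^2)} .$$

Let $\mu$ be the characteristic function (3) with exponent

$$\int(e^{isy}-1)p_0(y)\,dy=e^{-|s|/T}-1.$$

Then $e^{-|s|/T}\le\mu(s)\le1$, and $\mu(Tt)$ does not depend on $T$. The product $\mu(s)(1+v_k(s/T))$ has the form (3) with the nonnegative measure $(p_0+p_k)\,dy$. It is therefore a self-decomposable characteristic function. Consequently

$$\phi_0=q\mu,\qquad \phi_k(s)=q(s)\mu(s)(1+v_k(s/T))$$

are the characteristic functions of densities $F_0,\dots,F_N\in\mathcal L$, and $|\phi_k|\le q\le|\phi^*|$. Also $|\phi_k(1/M)|\ge q_0(1)/(2e)$. Thus all the $F_k$ belong to $\mathcal L(f^*,M)$ when $M\ge M_0=2e/q_0(1)$.

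*Step 4: testing.* For distinct $k,l\ge1$,

$$F_k(x_k)-F_l(x_k)=\frac{\epsilon T}{2\pi}\int\zeta(t)\mu(Tt)\big(1-\cos((k-l)t)\big)\,dt\ge c\,\epsilon T .$$

Indeed, the integral is positive for every nonzero integer $k-l$, and has a positive limit as $|k-l|\to\infty$.

Convolution does not increase divergence, so (16) gives $n\,\mathrm{KL}(F_k,F_0)\le\frac14\ln N$. By Fano's inequality [26], any rule for identifying $k\in\{1,\dots,N\}$ has average error probability at least

$$1-\frac{\frac14\ln N+\ln2}{\ln N}\ge\frac12.$$

This proves the first assertion.

If $r(f^*)<\infty$, then $N$ is bounded, and so is $n\,\mathrm{KL}(F_1,F_0)$. Moreover $F_1(x_1)-F_0(x_1)\ge c\epsilon T$. The two-point bound [26] and translation invariance of the class give the second assertion. ∎

### 6.4. Proof of Theorem 2

We use the classical observation that a consistently estimable functional is a pointwise limit of continuous ones [27]. Let $\mathcal K$ be the set of $\delta$-Lipschitz functions $k:[0,\infty)\to[r_1+1,r_2+1]$. It is compact and metrizable under locally uniform convergence. Put $\tilde k(y)=k(\ln(1/y))\mathbf 1_{y<1}$ for $y>0$, and define

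$$p_k(x)=\frac12\int_0^1y^{-2}e^{-|x|/y}\tilde k(y)\,dy .$$

The symmetric law with this Lévy density and no Gaussian part has

$$-\ln\phi_k(s)=\int_0^1\frac{s^2y}{1+s^2y^2}\,\tilde k(y)\,dy .$$

Thus $\phi_k$ decreases on $(0,\infty)$, and lies between $(1+s^2)^{-(r_2+1)/2}$ and $(1+s^2)^{-(r_1+1)/2}$. Since $k'\ge-\delta\ge-\delta k$ almost everywhere, $y^{-\delta}\tilde k(y)$ is nonincreasing. The same is then true of

$$x^{1-\delta}p_k(x)=\frac12\int_0^\infty e^{-t}x^{-\delta}\tilde k(x/t)\,dt,\qquad x>0.$$

So the corresponding density $F_k$ belongs to the class in the theorem.

Dominated convergence, Fourier inversion and Scheffé's lemma show that $k\mapsto F_k$ is continuous into $L^1$. Suppose that $\tilde r_n$ is consistent, and truncate it to $[r_1,r_2]$. The continuous functions $k\mapsto E_{F_k}\tilde r_n$ converge pointwise to $k\mapsto r(F_k)$. By Baire's theorem, the limit has a point of continuity.

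However, every nonempty open subset of $\mathcal K$ contains a function that is eventually equal to $r_1+1$, and another that is eventually equal to $r_2+1$. Their smoothness parameters are $r_1$ and $r_2$. This is a contradiction. ∎

### 6.5. Proof of Theorem 3

Let $\Omega_n$ be the event that $|\phi_n-\phi|\le\varepsilon_n$ at all frequencies $k$ and $1/k$, $1\le k\le n$. Hoeffding's inequality, applied to real and imaginary parts, gives

$$P_f(\Omega_n^c)\le8ne^{-n\varepsilon_n^2/4}=\alpha/(2n^4).$$

On $\Omega_n$, (5) implies $\ell_n(k)\le\Lambda(16k)$ for all $k\le n$. Therefore, on $\Omega_n$,

$$\hat r_n\le r,\qquad\text{and}\qquad f\in\mathcal L_{\hat B}\ \text{ if }\hat B<\infty. \tag{18}$$

Summing over $n$ proves 1°. By the Borel–Cantelli lemma, almost surely $\Omega_n$ holds for all large $n$. Taking $m=1$ and any fixed $k$ gives

$$\liminf_n\ (\hat r_n+1)\ge\frac{\psi(k)-\psi(1)}{\ln(256k)} .$$

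The right side tends to $r+1$ as $k\to\infty$, which proves 2°.

For 3°, take $k=\lfloor n^\theta\rfloor$ with $\theta=\min\{1,1/(3r+3)\}$. On $\Omega_n$ we have $|\phi_n(k)|+\varepsilon_n\le Ck^{-r-1}$. Hence $\ell_n(k)\ge r+1-C/\ln n$ for large $n$. ∎

### 6.6. Proof of Theorem 4

In Steps 1–4 we fix $B$ and $f\in\mathcal L_B$, and analyze the procedure run with this $B$. Constants in these steps depend only on $B$. By (7), $\|f\|\le C$.

*Step 1: a deviation inequality.* Let $Z_T=\hat f_T-f_T$. We claim that, for $T\ge1$, $u\ge1$ and every interval $I$, bounded or not,

$$P_f\Big(\sup_I|Z_T|>C\omega(uT/n)\Big)\le Ce^{-u}\min\{T,\ 1+T|I|\}. \tag{19}$$

Put $\Phi=\cosh-1$, $k_1=\int|K|$ and $p_I(y)=\sup_{x\in I}|K_{2T}(x-y)|/k_1$. Then $p_I\le CT$ and $\int p_I\le C(1+T|I|)$. Since $Z_T=Z_T*K_{2T}$, Jensen's inequality gives, for $\theta>0$,

$$\Phi\Big(\frac\theta{k_1}\sup_I|Z_T|\Big)\le\int\Phi(\theta Z_T(y))\,p_I(y)\,dy .$$

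Let $v(y)=E_fK_T^2(y-X_1)$. Both $\sup v$ and $\int v$ are at most $\bar v=CT$. For $\theta\le cn/T$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ yields

$$E_f\Phi(\theta Z_T(y))\le e^{\theta^2v(y)/n}-1\le\frac{v(y)}{\bar v}\,e^{\theta^2\bar v/n}.$$

Choose $\theta=cu/\omega(uT/n)$ with $c$ small. This value is admissible, and $\theta^2\bar v/n\le u$. The integral above then has expectation at most $Ce^u\min\{T,1+T|I|\}$. Markov's inequality at level $\Phi(2u)\ge e^{2u}/4$ proves (19).

*Step 2: one variable controls the noise.* Write $A_j=\|b_{T_j}\|$ and $S_j=A_j/\sigma_j$. Let $\xi_j$ be a maximizer of $|b_{T_j}|$. These quantities are not random. By (9),

$$A_{j+1}\le A_j/16,\qquad S_{j+1}\le S_j/32 .$$

Define $V_j(I)=\sup_I(|Z_{T_j}|+|Z_{T_{j+1}}|)$. For $j\ge2$, let $I_j^\circ=\{x:T_{j-2}|x-\xi_{j-2}|\le S_{j-2}\}$. Let $\Xi$ be the supremum of all the ratios

$$\frac{V_j(\mathbb R)}{\omega((1+j)\sigma_j^2)}\quad(j\ge0),\qquad\frac{V_j(I_j^\circ)}{\omega((1+\ln S_{j-2})\sigma_j^2)}\quad(j\ge2,\ S_{j-2}\ge1).$$

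Apply (19) with $u=t(1+j)$ and with $u=t(1+\ln S_{j-2})$. Since $\omega(tv)\le t\omega(v)$ for $t\ge1$, we obtain, for $t\ge2+\ln\rho$,

$$P_f(\Xi>Ct)\le Ce^{-t}\Big(\sum_{j\ge0}\rho^je^{-tj}+\sum_{j:\,S_j\ge1}S_j^{1-t}\Big)\le Ce^{-t}. \tag{20}$$

Now fix $\tau=\tau(B,\alpha)\ge1$ so large that, for all $n$ and all $f\in\mathcal L_B$,

$$P_f(\Xi>\tau/2)\le\alpha2^{-B-1},\qquad \tau\ge\sqrt\rho\,A_0. \tag{21}$$

This is possible by (20) and (7). Put $Y=Y_B=\max\{1,2\Xi/\tau\}$.

*Step 3: the intervals follow the bias.* This step and the next are deterministic. At every stage passed without stopping, $\hat S_j>10$ and $\hat S_j\le\hat S_{j-1}$. Hence $u_j\ge1$ and $e_j\ge\sigma_j$ for $j\le J$. For $1\le j\le J$ we also have $u_j\le u_{j-1}+1$, so

$$e_j\le2\rho\,e_{j-1}. \tag{22}$$

Let $j_1$ be the first $j\le J$ such that $j=J$ or $\hat A_j\le10Ye_j$. We prove by induction that, for $j\le j_1$,

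$$V_j(I_j)\le Ye_j,\qquad |b_{T_j}|\le\sigma_j\ \text{ outside }I_j. \tag{23}$$

First consider what (23) implies at a given stage. On $I_j$ we have $|\hat d_j-b_{T_j}|\le Ye_j+A_j/16$. Hence

$$\hat A_j\le\tfrac{17}{16}A_j+Ye_j,\qquad A_j\le\tfrac{16}{15}(\hat A_j+Ye_j). \tag{24}$$

If also $\hat A_j>10Ye_j$, then

$$\tfrac56A_j\le\hat A_j\le\tfrac65A_j,\qquad A_j\ge8e_j\ge8\sigma_j. \tag{25}$$

In particular, for $j<j_1$,

$$|b_{T_j}(\hat\xi_j)|\ge\tfrac9{10}\hat A_j-\tfrac1{16}A_j\ge\tfrac12A_j. \tag{26}$$

Now let $j\le j_1$, and assume (23) at all earlier stages. If $x\notin I_j$, then $T_i|x-\hat\xi_i|>\hat S_i$ for some $i<j$. By (9), (25) and (26),

$$|b_{T_j}(x)|\le A_i/(16\hat S_i)\le\sigma_i\le\sigma_j .$$

This is the second claim in (23).

The first claim follows from the definition of $\Xi$ if $u_j=1+j$. Otherwise $j\ge2$ and $u_j=1+\ln\hat S_{j-2}$. Apply (9) with $T=T_{j-2}$, $U=T_{j-1}$, $\xi=\xi_{j-2}$ and $x=\hat\xi_{j-1}$. Together with (25) and (26), it gives

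$$T_{j-2}|\hat\xi_{j-1}-\xi_{j-2}|\le\frac{A_{j-2}}{8A_{j-1}}\le\frac{S_{j-2}}{64}.$$

Every $x\in I_j$ satisfies $T_{j-2}|x-\hat\xi_{j-1}|\le\hat S_{j-1}\le S_{j-2}/2$. Thus the random interval $I_j$ lies inside the nonrandom interval $I_j^\circ$. Moreover $S_{j-2}\ge8$ and $1+\ln S_{j-2}\le2u_j$. Therefore

$$V_j(I_j)\le2\Xi\,\omega(u_j\sigma_j^2)\le Ye_j,$$

and the induction is complete.

*Step 4: the error.* We claim that

$$\hat A_{j_1}\le10Ye_{j_1},\qquad A_{j_1}\le12Ye_{j_1}. \tag{27}$$

If the first inequality failed, then $j_1=J$ and (25) would hold at $J$. We check that no rule in (12) could then have stopped the procedure.

- The first rule fails because $Y\ge1$.
- The second fails because $\hat A_J\le(6/5)^2\hat A_{J-1}/16$.
- The third would give $e_J>\tau/\sqrt\rho\ge A_0\ge A_J$, contrary to (25).

So the first inequality in (27) holds. The second follows from (24).

Let $\bar e=\max_{j\le j_1}e_j$ and $\tilde f=\hat f_{T_0}+\sum_{j<j_1}\hat d_j\mathbf 1_{I_j}$. On $I_{j-1}\setminus I_j$, $1\le j\le j_1$, we have $\tilde f=\hat f_{T_j}$, and its error is at most $Ye_{j-1}+\sigma_j$. On $I_{j_1}$ we have $\tilde f=\hat f_{T_{j_1}}$, and its error is at most $13Ye_{j_1}$. Hence $\|\tilde f-f\|\le13Y\bar e$. When $Y=1$, (27) forces $j_1=J$, so

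$$Y=1\quad\Longrightarrow\quad\|\hat f-f\|\le\hat w. \tag{28}$$

For general $Y$, the second stopping rule gives

$$\|\hat f-\tilde f\|\le\sum_{j_1\le j<J}\hat A_j\le2\hat A_{j_1}\le20Y\bar e .$$

For $j_1\le j<J$ we also have $e_j\le\hat A_j/10\le Y\bar e$. Using (22) for the last stage, we conclude that

$$\|\hat f-f\|+\hat w\le CY\bar e. \tag{29}$$

*Step 5: coverage.* Let $f\in\mathcal L$ be arbitrary. By (21), with probability at least $1-\alpha$ the event $\Omega_n$ holds and $Y_B=1$ for every $B$ such that $f\in\mathcal L_B$. On this event, either $\hat B=\infty$ and $\hat w=\infty$, or (18) and (28) apply. This proves 1°.

*Step 6: the rate.* From now on, constants may depend on $f^*$, $M$ and $\alpha$. By Lemma 1, part 2°, there is an integer $B^*$ with

$$\frac{\psi^*(B^*)-\ln(4M^2)}{\ln(256MB^*)}\ge1+\frac1{B^*}.$$

For large $n$ and every $f\in\mathcal L(f^*,M)$, on $\Omega_n$ we have

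$$|\phi_n(1/M)|-\varepsilon_n\ge\frac1{2M},\qquad|\phi_n(B^*)|+\varepsilon_n\le2M|\phi^*(B^*)|.$$

Thus $\hat B\le B^*$ on $\Omega_n$.

Fix $B\le B^*$ with $f\in\mathcal L_B$, and put $S^*(T)=\sqrt{n/T}\int_T^\infty|\phi^*|$. Then $S_j\le MS^*(T_j)$, and $S^*(T)\le\sqrt{t_n/T}$ for $T\ge t_n$. By (25), $T_j\le M^2t_n$ for $j<j_1$. Hence

$$R_j:=\rho M^2t_n/T_j\ge1\qquad\text{for }j\le j_1. \tag{30}$$

For $1\le T\le t_n$, use (7) and $\sqrt{t_n/n}\ge t_n|\phi^*(2t_n)|$ to get $S^*(T)\le C|\phi^*(T)|/|\phi^*(2t_n)|$. By (5),

$$\ln S^*(T)\le C\Lambda_n\ln(et_n/T).$$

With (25), this gives $u_j\le C\Lambda_n\ln(eR_j)$ for $j\le j_1$. We also have $u_j\le1+j\le C\ln t_n$. Since $w_n\to0$, it follows that

$$e_j\le Cw_n\sqrt{\frac{\ln(eR_j)}{R_j}}\le Cw_n\qquad\text{for }j\le j_1. \tag{31}$$

By (18), (29) and (31), on $\Omega_n$,

$$\|\hat f-f\|+\hat w\le Cw_n\max\{Y_B:\ B\le B^*,\ f\in\mathcal L_B\}.$$

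The maximum has a uniformly exponential tail by (20). This proves the bound on $\hat w$, and bounds the risk on $\Omega_n$. We always have $T_J\le n$, so $\|\hat f-f\|\le Cn$. The complement of $\Omega_n$ therefore contributes at most $Cn^{-2}\le Cw_n^2$ to the risk. This proves 2°.

*Step 7: the bandwidth.* Let $f=f^*$, choose $M$ with $f^*\in\mathcal L(f^*,M)$, and work on the event of Step 5. Then $j_1=J$, and $T_J\le Ct_n$ by (30). If $QT_J>t_n/2$, the reverse inequality also holds.

Otherwise (8), (7) and (11) give

$$A_J\ge cT_J|\phi^*(QT_J)|\ge ct_n|\phi^*(t_n/2)|\ge ce^{c_0\Lambda_n}\sqrt{t_n/n}\ge cw_n .$$

On the other hand, (27) and (31) give $A_J\le Cw_n\sqrt{\ln(eR_J)/R_J}$. Hence $R_J\le C$, that is, $T_J\ge ct_n$. This proves 3°. ∎

### 6.7. Proof of Corollary 1

Take $\phi^*(s)=(1+s^2)^{-(\beta+1)/2}$. Then $f^*\in\mathcal L$ and $w_n\asymp n^{-\beta/(2\beta+1)}$. If $f\in\mathcal H(\beta,M)$, then (8) gives $|\phi|\le C\phi^*$. For $T\ge1$, monotonicity of $|\phi|$ yields

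$$\frac\pi M\le\int_0^\infty|\phi|\le\frac1M+T|\phi(1/M)|+CT^{-\beta}.$$

Taking $T$ large shows that $|\phi(1/M)|\ge c$. So $\mathcal H(\beta,M)\subset\mathcal L(f^*,M')$ for some $M'$, and Theorem 4 applies.

Conversely, let $f\in\mathcal L(f^*,M_1)$, where $M_1=\lceil M_0\rceil$. Then $\|f\|\le C$, $\|b_T\|\le CT^{-\beta}$, and

$$\|f\|\ge\int f^2=\frac1{2\pi}\int|\phi|^2\ge\frac1{\pi M_1^3}.$$

Thus $\mathcal L(f^*,M_1)\subset\mathcal H(\beta,M)$ for large $M$, and Theorem 1 applies. ∎

## 7. Conclusions

Monotonicity of $|\phi|$ is not enough to learn the smoothness of a density, but self-decomposability is. For self-decomposable densities of positive smoothness, the data also determine the order of the optimal bandwidth and give a confidence band of minimax width. The factor $\ln(1/h)$ in the usual squared sup-norm rate is replaced by $\min\{\Lambda(1/h),\ln(1/h)\}$, which stays bounded when the smoothness is finite.

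The constants $\rho$ and $\tau$ produced by the proofs are very large, and a version suited to moderate samples remains to be developed. Our results also assume independent, univariate observations. The laws in class L are exactly the stationary laws of Lévy-driven Ornstein–Uhlenbeck processes, so these processes are a natural setting for the extension to dependent data raised in [3].
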